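# FITTING A BIVARIATE ADDITIVE MODEL WITHOUT A JOINT DENSITY FOR THE COVARIATES

Claude

*Autonomous unpublished manuscript*

A component of an additive model can usually be estimated as accurately as if the other component were known. This article determines which distributions of the covariates have this oracle property. We assume Gaussian errors, Sobolev components, continuous positive marginal densities and maximal correlation below one, but no joint density. The conditional minimax risk is asymptotic to the oracle risk if and only if observations that are close in the nuisance covariate are unlikely to be close in the other, on scales set by the two degrees of smoothness. When the singular part of the distribution lies on countably many bi-Lipschitz graphs, the variance of a two-stage local polynomial estimator is the univariate variance times the expected number of visits of the Gibbs sampler to its starting point. For one smooth monotone curve, integer smoothness and a sufficiently large nuisance class, the exact increase in the minimax risk is computed.

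*Key words and phrases.* Additive model, backfitting, local polynomial regression, oracle property, singular design, Pinsker constant.

## 1. Introduction

Much of the appeal of the additive model

$$E(Y\mid X=x,Z=z)=\alpha+m_1(x)+m_2(z)$$

is that the second function seems to cost nothing. Stone (1985) showed that $m_1$ can be estimated at the univariate rate. For the backfitting algorithm of Buja, Hastie and Tibshirani (1989) with local polynomial smoothers, Opsomer and Ruppert (1997) found that even the asymptotic variance is the univariate one. Their Remark 4.3 compares this with a balanced two-way layout. It explains the result by the fact that the product of the two smoother matrices has entries of order $1/n$, which rests on a bounded joint density.

This *oracle property* has since been strengthened. Linton (1997), Mammen, Linton and Nielsen (1999) and Horowitz and Mammen (2004) also match the univariate bias, and Horowitz, Klemelä and Mammen (2006) match the minimax constant. These papers assume a joint density, as do the recent articles of Jirak, Meister and Rohde (2026) and Ferrere, Gamboa and Loubes (2026). The most general result known to us is due to Wahl (2014). He obtains the oracle rate when the maximal correlation $\rho$ of the covariates is below one, and the oracle constant when, in addition, the conditional expectation operator between them is Hilbert–Schmidt. Without that condition his variance bound carries a factor $(1-\rho^2)^{-1}$. We are not aware of a necessary condition on the joint distribution, or of a calculation of the loss when the distribution is singular.

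Covariates without a joint density are not unusual. A price and its lagged value are often equal, and so are the ages at two events that may occur together. Such *ties* put positive probability on a curve. We therefore ask two questions:

1. For which joint distributions is the second component free?
2. When it is not free, what does it cost?

Throughout, the errors are Gaussian and the marginal densities are continuous and positive. Suppose that $\rho<1$ and that $m_1,m_2$ have Sobolev smoothness $\beta_1,\beta_2>1/2$. The answer to the first question is that the minimax oracle property holds if and only if

$$P\bigl(|X-X'|\le\delta^{1/\beta_1}\bigm||Z-Z'|\le\delta^{1/\beta_2}\bigr)\to0\qquad\text{as }\delta\to0,$$

where $(X',Z')$ is an independent copy of $(X,Z)$. For the second question, we show that ties along bi-Lipschitz graphs multiply the variance of a two-stage estimator by the expected number $G(x)$ of visits of the Gibbs sampler to its starting point $x$. For ties along one smooth monotone curve, integer $\beta_1$ and $\beta_2<\beta_1$, the minimax risk is multiplied by a weighted mean of $G$, raised to the power $2\beta_1/(2\beta_1+1)$.

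Our upper bounds use the two-stage construction of the papers above, and the bound for the first question follows the plan of Wahl's Theorem 2. The lower bounds build on the prior of Pinsker (1980), in the basis of Demmler and Reinsch (1975), which Speckman (1985) used for linear estimators. The criterion, its necessity and the two formulas for the cost appear to be new.

Section 2 defines the estimators, and Section 3 shows that they exist. Section 4 answers the first question and Section 5 the second. The lemmas are proved in the Appendices.

## 2. Definition of the estimators

Let $(X_i,Z_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Z)$ with distribution $\mu$ on $[0,1]^2$. The model is

$$Y_i=\alpha+m_1(X_i)+m_2(Z_i)+\varepsilon_i,$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the covariates. For a function $m$ of a covariate, $\boldsymbol m$ is the vector of its values at the observations, and $\boldsymbol m^*=(\boldsymbol I-\boldsymbol 1\boldsymbol 1^T/n)\boldsymbol m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line.

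For an interval $I$, let $[m]_{\beta,I}^2=\int_I(m^{(\beta)})^2$ if $\beta$ is an integer. If $\beta=r+s$ with $r$ an integer and $0<s<1$, let

$$[m]_{\beta,I}^2=\int_I\int_I\frac{\{m^{(r)}(x)-m^{(r)}(y)\}^2}{|x-y|^{1+2s}}\,dx\,dy.$$

We omit $I$ when $I=[0,1]$. Fix $\beta_1,\beta_2>1/2$ and $L_1,L_2>0$, and put $\mathcal F_j=\{m:[m]_{\beta_j}^2\le L_j\}$.

As in Opsomer and Ruppert (1997), the error criterion is the conditional mean averaged squared error. Its minimax value, over all estimators, is

$$R_n=\inf_{\hat{\boldsymbol m}_1}\ \sup_{\alpha,\ m_1\in\mathcal F_1,\ m_2\in\mathcal F_2}E\bigl(n^{-1}|\hat{\boldsymbol m}_1-\boldsymbol m_1^*|^2\bigm|\boldsymbol X,\boldsymbol Z\bigr).$$

Let $R_n^0\le R_n$ be the same quantity when $m_2$ is known to be zero. We say that the *oracle property* holds if $R_n/R_n^0\to1$ in probability.

Divide $[0,1]$ into $M_j$ equal bins. Let $\mathcal V_j$ be the space of functions of the $j$th covariate that are polynomials of degree less than $\beta_j$ on each bin. Let $\boldsymbol P_j$ be the orthogonal projection onto $\{\boldsymbol u^*:u\in\mathcal V_j\}$, and put $\boldsymbol J=\boldsymbol I-\boldsymbol P_1\boldsymbol P_2\boldsymbol P_1$. Backfitting with the smoothers $\boldsymbol P_1,\boldsymbol P_2$ gives the first component $\boldsymbol W\boldsymbol Y$, where

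$$\boldsymbol W=\boldsymbol I-(\boldsymbol I-\boldsymbol P_1\boldsymbol P_2)^{-1}(\boldsymbol I-\boldsymbol P_1)=\boldsymbol J^{-1}\boldsymbol P_1(\boldsymbol I-\boldsymbol P_2),\tag{1}$$

provided that the inverses exist. Our estimators smooth this undersmoothed fit once more:

$$\hat{\boldsymbol m}_1=\boldsymbol S\boldsymbol W\boldsymbol Y.\tag{2}$$

For the minimax results $\boldsymbol S$ is a Pinsker filter. For the variance formula it is a local polynomial smoother.

We also need the population versions of these matrices. In $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$, let $H_1,H_2$ be the conditional expectations given $X$ and given $Z$. Let $Q_j$ be the projection onto $\mathcal V_j$, and put

$$T=H_1H_2H_1,\qquad T_M=Q_1Q_2Q_1,\qquad u^\circ=u-Eu.$$

## 3. Existence

We make the following assumptions.

**ASSUMPTION 1.** The marginal densities $f_X,f_Z$ exist and are continuous and positive on $[0,1]$.

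**ASSUMPTION 2.** The maximal correlation $\rho=\sup_{u,v}\operatorname{Corr}\{u(X),v(Z)\}$ is less than one.

**ASSUMPTION 3.** $M_j\to\infty$ and $M_j(\log n)^2/n\to0$ for $j=1,2$.

The relevant feature of $\mu$ will be the function

$$\kappa(h_1,h_2)=h_2^{-1}P(|X-X'|\le h_1,\ |Z-Z'|\le h_2).$$

Under Assumption 1, it is within constant factors of the conditional probability that $|X-X'|\le h_1$ given $|Z-Z'|\le h_2$.

**LEMMA 3.1.** *Let Assumptions 1–3 hold.*

(i) *With probability tending to one, every interval $I\subset[0,1]$ of length at least $(\log n)^2/n$ contains between $cn|I|$ and $Cn|I|$ of the $X_i$, and likewise of the $Z_i$.*

(ii) *Uniformly over $w\in\mathcal V_1+\mathcal V_2$, the sample second moment and the sample variance of $w(X_i,Z_i)$ equal their population values times $1+o_p(1)$.*

*Part* (i) *needs only Assumption 1.*

**LEMMA 3.2.** *Let Assumptions 1–3 hold.*

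(i) *$\|\boldsymbol P_1\boldsymbol P_2\|\le\rho+o_p(1)$. Hence, with probability tending to one, backfitting converges, $\boldsymbol W$ exists and $\boldsymbol W\boldsymbol W^T=\boldsymbol J^{-1}\boldsymbol P_1$.*

(ii) *With probability tending to one, for all $\alpha$ and $m_j\in\mathcal F_j$,*

$$n^{-1}|\boldsymbol W(\alpha\boldsymbol 1+\boldsymbol m_1+\boldsymbol m_2)-\boldsymbol m_1^*|^2\le C(M_1^{-2\beta_1}+M_2^{-2\beta_2}),$$

*where $C$ does not depend on the choice of $M_1,M_2$.*

(iii) $\operatorname{tr}(\boldsymbol J^{-1}-\boldsymbol I)=O_p\bigl(M_1\{\kappa(1/M_1,1/M_2)+M_2/n\}\bigr)$.

(iv) *Uniformly over $u\in\mathcal V_1$,*

$$n^{-1}\boldsymbol u^T\boldsymbol J^{-1}\boldsymbol P_1\boldsymbol u=\langle u^\circ,(I-T_M)^{-1}u^\circ\rangle+o_p(1)Eu^2.$$

**REMARK 3.1.** If $\mu$ dominates $c$ times the product of its marginals, then $\rho\le1-c$, however singular the rest of $\mu$ may be. Condition (4) of Opsomer and Ruppert (1997) is a special case.

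## 4. Conditional minimax properties

Consider the condition

$$\kappa(\delta^{1/\beta_1},\delta^{1/\beta_2})\to0\qquad\text{as }\delta\to0.\tag{3}$$

The two arguments are the bandwidths at which the two components have smoothing bias of order $\delta$.

**THEOREM 4.1.** *Let Assumption 1 hold.*

(i) *If Assumption 2 and condition* (3) *hold, then $R_n/R_n^0\to1$ in probability.*

(ii) *If* (3) *fails, there are $c>0$ and a subsequence of sample sizes along which $P\{R_n\ge(1+c)R_n^0\}\to1$. If the left side of* (3) *is bounded away from zero, this holds along the whole sequence.*

*In particular, under Assumptions 1 and 2 the oracle property is equivalent to* (3).

**COROLLARY 4.1.** *Under Assumptions 1 and 2, the oracle property holds in each of the following cases:*

(a) *$\beta_2>\beta_1$;*

(b) *the conditional distribution of $X$ given $Z$ is almost surely free of atoms;*

(c) *$\beta_1=\beta_2$, and $\mu$ vanishes on Borel sets of finite one-dimensional Hausdorff measure.*

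*It fails if $\beta_2\le\beta_1$ and some curve of finite length has positive probability.*

**REMARK 4.1.** Case (b) covers every joint density, with no integrability or compactness condition beyond $\rho<1$, and it covers many singular distributions. Case (a) says that a smoother nuisance component is always free. For equal smoothness, the dividing line lies at distributions of dimension one.

**REMARK 4.2.** The threshold need not be $\beta_2=\beta_1$. Let $g$ be the first coordinate of Peano's curve, which maps the uniform distribution on $[k9^{-j},(k+1)9^{-j}]$ to that on an interval of length $3^{-j}$. Let $Z$ be uniform. Let $X=g(Z)$ with probability $\theta\in(0,1)$, and let $X$ be independent and uniform otherwise. Then $\kappa(h_1,h_2)\asymp\min(1,h_1h_2^{-1/2})$, so the oracle property holds exactly when $\beta_2>\beta_1/2$.

**REMARK 4.3.** With a fixed number of covariates, replace Assumption 2 by $\operatorname{Var}\sum u_j\ge c\sum\operatorname{Var}u_j$ for all functions $u_j$ of the individual covariates. The oracle property for $m_1$ then holds if and only if (3) holds for each pair $(1,j)$. For necessity, set all other components to zero. For sufficiency, replace $\boldsymbol P_2$ by the projection onto the sum of the nuisance spaces. By the argument of Lemma 3.1, this projection is at most $C\sum_{j\ge2}\boldsymbol P_j$ with probability tending to one. Thus Lemma 3.2 holds with a sum over $j$ in (ii) and (iii), and the proof below applies.

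**PROOF OF THEOREM 4.1.** Write $\beta=\beta_1$ and $N=n^{1/(2\beta+1)}$, so that $N^{-2\beta}=N/n$. We condition on the covariates and work on events whose probability tends to one.

Define the nonnegative definite matrix $\boldsymbol A$ by

$$n^{-1}\boldsymbol v^T\boldsymbol A\boldsymbol v=\min\{[m]_\beta^2:\boldsymbol m=\boldsymbol v\},$$

and call the minimizer the *interpolant* of $\boldsymbol v$. Let $a_k^2$ and $\boldsymbol e_k$ be the eigenvalues and orthonormal eigenvectors of $\boldsymbol A$. Let $\lambda$ solve $\sigma^2\sum a_k(\lambda^{-1}-a_k)_+=nL_1$, and put

$$s_k=(1-\lambda a_k)_+,\qquad \boldsymbol S_0=\sum s_k\boldsymbol e_k\boldsymbol e_k^T,\qquad r_n=\lambda^2L_1+\frac{\sigma^2}{n}\sum s_k^2=\frac{\sigma^2}{n}\sum s_k.$$

For $0<\eta\le1/2$, let

$$\boldsymbol\Omega=(1-\eta)\sum_{a_k>0}\frac{s_k}{1-s_k}\boldsymbol e_k\boldsymbol e_k^T.$$

By Lemma B.3, $\lambda\asymp N^{-\beta}$, $r_n\asymp N/n$, $\operatorname{rank}\boldsymbol S_0\le CN$ and $R_n^0/r_n\to1$. Moreover, the interpolant of a $N(0,\sigma^2\boldsymbol\Omega)$ vector lies in $\mathcal F_1$ with probability tending to one.

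*Part* (i). Fix $\Lambda\ge1$, and use (2) with $\boldsymbol S=\boldsymbol S_0$, $M_1=\lceil\Lambda N\rceil$ and $M_2=\lceil M_1^{\beta_1/\beta_2}\rceil$. Assumption 3 holds because $\beta_1/(2\beta_1+1)<1/2<\beta_2$.

We have $|(\boldsymbol I-\boldsymbol S_0)\boldsymbol v|^2\le\lambda^2\boldsymbol v^T\boldsymbol A\boldsymbol v$ and $\|\boldsymbol S_0\|\le1$. By Lemma 3.2(ii), the averaged squared bias is therefore at most

$$\{\lambda L_1^{1/2}+C(\Lambda N)^{-\beta}\}^2\le\lambda^2L_1+C\Lambda^{-\beta}N/n.\tag{4}$$

The averaged variance is

$$\frac{\sigma^2}{n}\operatorname{tr}(\boldsymbol S_0\boldsymbol J^{-1}\boldsymbol P_1\boldsymbol S_0)\le\frac{\sigma^2}{n}\{\operatorname{tr}\boldsymbol S_0^2+\operatorname{tr}(\boldsymbol J^{-1}-\boldsymbol I)\}.$$

Condition (3) with $\delta=M_1^{-\beta_1}$ gives $\kappa(1/M_1,1/M_2)\to0$, so the last trace is $o_p(N)$ by Lemma 3.2(iii). Hence

$$R_n\le r_n+C\Lambda^{-\beta}N/n+o_p(N/n).$$

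Since $\Lambda$ is arbitrary, (i) follows.

*Part* (ii). We construct a small random $m_2$ that acts as extra noise in a positive fraction of the directions estimated by the oracle.

The numbers $\delta_n=N^{-\beta}$ decrease to zero with $\delta_{n+1}/\delta_n\to1$, and $h_2\kappa(h_1,h_2)$ increases in both arguments. If (3) fails, there is therefore $\kappa_0>0$ such that $\kappa(1/N,N^{-\beta_1/\beta_2})\ge\kappa_0$ along a subsequence. This is the whole sequence if the left side of (3) is bounded away from zero. We work along it.

Let $M=\lfloor\xi N\rfloor$, with $\xi\in(0,1)$ to be chosen, and let $M'=\lfloor N^{\beta_1/\beta_2}\rfloor$. Let $p_{kl}$ and $\hat p_{kl}$ be the probabilities and sample proportions of the cells of the $M\times M'$ grid. Two points within $1/M$ and $1/M'$ of each other in the two coordinates lie in equal or adjacent cells. By the Cauchy–Schwarz inequality,

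$$P(|X-X'|\le1/M,\ |Z-Z'|\le1/M')\le9\sum p_{kl}^2.\tag{5}$$

Thus $\sum p_{kl}^2\ge\kappa_0/(18M')$.

The sum $\sum\hat p_{kl}p_{kl}$ is an average of $n$ independent variables in $[0,C/M']$ with mean $\sum p_{kl}^2$. Its ratio to its mean therefore tends to one in probability. Since $\sum\hat p_{kl}^2\ge(\sum\hat p_{kl}p_{kl})^2/\sum p_{kl}^2$, we may assume that

$$\sum\hat p_{kl}^2\ge\kappa_0/(36M').$$

Let $\psi\ge0$ be smooth, equal to one on $[0,1]$ and zero outside $[-1,2]$. Define matrices $\boldsymbol U$ and $\boldsymbol V$ by

$$U_{ik}=(M/n)^{1/2}\psi(MX_i-k),\qquad V_{il}=(M'/n)^{1/2}\psi(M'Z_i-l),$$

for $0\le k<M$ and $0\le l<M'$. Their operator norms are at most $C$, by Lemma 3.1(i). All entries are nonnegative, so $[\boldsymbol U^T\boldsymbol V]_{kl}\ge(MM')^{1/2}\hat p_{kl}$ and

$$\|\boldsymbol U^T\boldsymbol V\|_F^2\ge\kappa_0M/36.\tag{6}$$

For any vector $\boldsymbol b$, the vectors $\boldsymbol U\boldsymbol b$ and $\boldsymbol V\boldsymbol b$ contain the values of the corresponding combinations $u$ and $v$ of bumps. By the interpolation inequality (13) of Appendix B,

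$$[u]_{\beta_1}^2\le CM^{2\beta}|\boldsymbol b|^2/n,\qquad[v]_{\beta_2}^2\le C|\boldsymbol b|^2/N.\tag{7}$$

Let $\boldsymbol\Pi$ project onto the $\boldsymbol e_k$ with $0<\lambda a_k\le1/2$. The null space of $\boldsymbol A$ has dimension $\lceil\beta\rceil$, so (7) gives

$$\|(\boldsymbol I-\boldsymbol\Pi)\boldsymbol U\|_F^2\le4\lambda^2\operatorname{tr}(\boldsymbol U^T\boldsymbol A\boldsymbol U)+C\le C\xi^{2\beta}M+C,$$

with $C$ independent of $\xi$. For small $\xi$, this and (6) give $\|\boldsymbol U^T\boldsymbol\Pi\boldsymbol V\|_F^2\ge cM$. Fixing such a $\xi$, we conclude that

$$\|\boldsymbol\Pi\boldsymbol V\|_F^2\ge cN.\tag{8}$$

Now take $\alpha=0$ and $\boldsymbol m_1\sim N(0,\sigma^2\boldsymbol\Omega)$. Independently, let $m_2$ be the combination of bumps with coefficients $\sigma\tau^{1/2}\boldsymbol V^T\boldsymbol\Pi\boldsymbol\zeta$, where $\boldsymbol\zeta\sim N(0,\boldsymbol I)$. By (7), $[m_2]_{\beta_2}^2\le C\tau|\boldsymbol\Pi\boldsymbol\zeta|^2/N$. For a small fixed $\tau>0$, it follows that $P(m_2\in\mathcal F_2)\to1$. The covariance of $\boldsymbol m_2$ is $\sigma^2\boldsymbol\Gamma$, where

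$$\boldsymbol\Gamma=\tau\boldsymbol V\boldsymbol V^T\boldsymbol\Pi\boldsymbol V\boldsymbol V^T,\qquad\|\boldsymbol\Gamma\|\le C.$$

On the range of $\boldsymbol\Omega$, let $\boldsymbol\Sigma_0=(\boldsymbol\Omega^{-1}+\boldsymbol I)^{-1}$, and let $\boldsymbol D$ be the compression of $\boldsymbol\Gamma(\boldsymbol I+\boldsymbol\Gamma)^{-1}$. The eigenvalues of $\boldsymbol\Sigma_0$ are at least $(1-\eta)s_k$. The posterior covariance of $\boldsymbol m_1$ is $\sigma^2\boldsymbol\Sigma$, where

$$\boldsymbol\Sigma=(\boldsymbol\Sigma_0^{-1}-\boldsymbol D)^{-1}\ge\boldsymbol\Sigma_0+\boldsymbol\Sigma_0\boldsymbol D\boldsymbol\Sigma_0,\qquad\|\boldsymbol\Sigma\|\le1+\|\boldsymbol\Gamma\|.$$

Since $\boldsymbol\Sigma_0^2\ge\boldsymbol\Pi/16$, inequality (8) yields

$$\operatorname{tr}(\boldsymbol\Sigma_0\boldsymbol D\boldsymbol\Sigma_0)\ge c\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Gamma)=c\tau\|\boldsymbol\Pi\boldsymbol V\boldsymbol V^T\boldsymbol\Pi\|_F^2\ge c\tau\frac{\|\boldsymbol\Pi\boldsymbol V\|_F^4}{\operatorname{rank}\boldsymbol\Pi}\ge c'N,$$

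where $c'$ does not depend on $\eta$. By Lemma B.2,

$$R_n\ge\{1-o(1)\}\{(1-\eta)r_n+c'\sigma^2N/n\}.$$

Taking $\eta$ small proves (ii). □

**PROOF OF COROLLARY 4.1.** Case (a) follows from $\kappa(h_1,h_2)\le Ch_1/h_2$.

For (b), fix $M$ equal bins $I_k$ for $X$, and take $M'=\lfloor1/h_2\rfloor$ bins for $Z$. If $h_1\le1/M$, then (5) and Jensen's inequality give

$$\kappa(h_1,h_2)\le C\,E\sum_kP(X\in I_k\mid Z)^2.$$

The right side tends to zero as $M\to\infty$, by dominated convergence.

For (c), $\kappa(h,h)$ is the mean of $h^{-1}\mu(B_h)$, where $B_h$ is the square of side $2h$ centered at $(X,Z)$. This variable is at most $2\max f_X$. For each $t>0$, the set where its upper limit exceeds $t$ has finite one-dimensional Hausdorff measure [Mattila (1995), Theorem 6.9], and hence probability zero. Dominated convergence gives (3).

Finally, a curve of finite length is covered by $C/h$ squares of side $h$. If it has positive probability, the Cauchy–Schwarz inequality gives $\kappa(h,h)\ge c$. When $\beta_2\le\beta_1$, the left side of (3) is at least $\kappa(h,h)$ with $h=\delta^{1/\beta_2}$. □

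## 5. Extension to tied covariates

We now compute the cost of the second component when part of the distribution lies on curves.

**ASSUMPTION 4.** The singular part of $\mu$ is carried by the graphs of countably many bi-Lipschitz bijections $\gamma_l:\mathbb R\to\mathbb R$.

We fix versions of the two conditional distributions that consist, at every point, of an absolutely continuous measure and atoms on these graphs. Starting from $X^{(0)}=x$, draw $Z$ given $X=X^{(0)}$, then draw $X^{(1)}$ given that value of $Z$, and continue. This is the Gibbs sampler for $\mu$, and its transition operator is $T$ [see Liu, Wong and Kong (1994)]. Define

$$q_k(x)=P(X^{(k)}=x\mid X^{(0)}=x),\qquad G(x)=\sum_{k=0}^\infty q_k(x).$$

If $\mu$ has a density, the sampler never returns exactly and $G=1$.

Let $\boldsymbol s_x^T$ be the weight vector of local polynomial regression on $\boldsymbol X$ at $x$, with degree $p$, kernel $K$ and bandwidth $h$. Let $K_{(p)}$ be the equivalent kernel of Ruppert and Wand (1994), and put $R(K_{(p)})=\int K_{(p)}^2$. The estimator (2) becomes $\hat m_1(x)=\boldsymbol s_x^T\boldsymbol W\boldsymbol Y$.

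**ASSUMPTION 5.** The kernel $K$ is a symmetric Lipschitz density that vanishes outside $[-1,1]$. Also, $h\to0$ and $M_jh\to\infty$ for $j=1,2$.

**THEOREM 5.1.** *Under Assumptions 1–5, $1\le G\le(1-\rho^2)^{-1}$ almost everywhere, and*

$$\int_0^1\left|nh\operatorname{Var}\{\hat m_1(x)\mid\boldsymbol X,\boldsymbol Z\}-\sigma^2\frac{R(K_{(p)})}{f_X(x)}\,G(x)\right|dx\to0$$

*in probability. Uniformly over $\mathcal F_1\times\mathcal F_2$, the conditional mean of $\hat m_1(x)$ differs from the oracle mean $\boldsymbol s_x^T\boldsymbol m_1^*$ by $O_p(M_1^{-\beta_1}+M_2^{-\beta_2})$ in $L^2[0,1]$.*

For a single curve we can also find the cost to the best of all estimators.

**ASSUMPTION 4′.** The singular part of $\mu$ is carried by the graph of an infinitely differentiable diffeomorphism $\gamma$ of $[0,1]$.

In this case let

$$t_1(x)=P\{Z=\gamma(x)\mid X=x\},\qquad t_2(x)=P\{X=x\mid Z=\gamma(x)\}.$$

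Then $q_k=(t_1t_2)^k$ and $G=(1-t_1t_2)^{-1}$.

**THEOREM 5.2.** *Let Assumptions 1, 2 and 4′ hold, and let $\beta_1=\beta$ be an integer. Suppose that $\beta_2<\beta$, or that $\beta_2=\beta$ and $L_2\ge L_1\max|\gamma'|^{1-2\beta}$. Then, in probability,*

$$\frac{R_n}{R_n^0}\to\left(\frac{\int_0^1G\,f_X^{1/(2\beta)}}{\int_0^1f_X^{1/(2\beta)}}\right)^{2\beta/(2\beta+1)}.\tag{9}$$

*For all other $\beta_2$ and $L_2$, the ratio is at most the right side of* (9) *plus $o_p(1)$.*

**REMARK 5.1.** Let the marginals be uniform. Let $Z=X$ with probability $\theta<1$, and let the covariates be independent otherwise. Then $\rho=\theta$ and $G=(1-\theta^2)^{-1}$. If $\mathcal F_1=\mathcal F_2$ and $\beta$ is an integer, the minimax risk is multiplied by $(1-\theta^2)^{-2\beta/(2\beta+1)}$. The factor $(1-\rho^2)^{-1}$ in the variance bound of Wahl (2014) is thus attained. Now add to the tied values of $Z$, modulo one, a fixed and arbitrarily small continuous error with a density. This hardly changes $\rho$, but it restores the oracle property. The cost is therefore not a function of the maximal correlation.

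**REMARK 5.2.** With several curves, $G$ depends on how they fit together. Let $X$ be uniform. Let $Z=X$ and $Z=X+b$ modulo one each have probability $\theta/2$, and let $Z$ be independent and uniform otherwise. For irrational $b$ we get $q_k=\binom{2k}{k}(\theta/2)^{2k}$ and $G=(1-\theta^2)^{-1/2}$. For $b=1/2$ we get $G=1+\theta^2/\{2(1-\theta^2)\}$.

**REMARK 5.3.** By the Gauss–Markov theorem, $\hat m_1(x)$ has the least variance among linear estimators whose mean is $\boldsymbol s_x^T\boldsymbol m_1^*$ whenever $m_j\in\mathcal V_j$. In an unbalanced two-way layout, such least variances are effective resistances [Tjur (1991)], which can be expressed through expected numbers of visits of a random walk. Theorem 5.1 extends the analogy of Opsomer and Ruppert (1997) to that case.

**REMARK 5.4.** We have not evaluated the minimax constant for several curves. For one curve with $\beta_1=\beta_2$ and small $L_2$, we have only the bounds of Theorems 4.1 and 5.2.

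The proofs use two lemmas. Put $\varphi_x(u)=h^{-1/2}K_{(p)}\{(u-x)/h\}$, regarded as a function of $X$, and interpret $T_M^0$ as $Q_1$.

**LEMMA 5.1.** *Under Assumptions 1, 4 and 5, for each fixed $k\ge0$,*

$$\int_0^1\bigl|\langle\varphi_x,T_M^k\varphi_x\rangle-R(K_{(p)})f_X(x)q_k(x)\bigr|\,dx\to0.$$

**LEMMA 5.2.** *Under Assumption 1, consider bilinear forms on $\mathcal V_1\subset L^2(\mu)$.*

(i) *The form $\int uu'd\,dx$ has squared Hilbert–Schmidt norm at most $CM_1\int d^2$.*

(ii) *Let $\nu$ be an absolutely continuous signed measure on $[0,1]^2$ such that $|\nu|$ has bounded marginal densities. Then the form $\int u(x)u'(y)\,d\nu$ has squared Hilbert–Schmidt norm $o(M_1)$.*

**PROOF OF THEOREM 5.1.** We use the standard uniform expansion of local polynomial weights, which is valid because $nh/\log n\to\infty$. The $i$th entry of $\boldsymbol s_x$ vanishes unless $|X_i-x|\le h$, and it is $O_p\{(nh)^{-1}\}$ uniformly in $i$ and $x$. Uniformly for $h\le x\le1-h$, it equals

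$$\{nh^{1/2}f_X(x)\}^{-1}\varphi_x(X_i)+o_p\{(nh)^{-1}\}.$$

The first bound and the Cauchy–Schwarz inequality give $\int(\boldsymbol s_x^T\boldsymbol v)^2dx\le O_p(1)|\boldsymbol v|^2/n$, uniformly in $\boldsymbol v$. The claim about the mean now follows from Lemma 3.2(ii).

The variance is $\sigma^2\boldsymbol s_x^T\boldsymbol J^{-1}\boldsymbol P_1\boldsymbol s_x$. The points within $h$ of the boundary contribute $O_p(h)$ to the integral in the theorem. At the other points, put $u_x=Q_1\varphi_x$. Since $K_{(p)}$ is Lipschitz, $u_x-\varphi_x$ is $O(h^{-3/2}M_1^{-1})$ and is supported on an interval of length $O(h)$. Its sample mean square is therefore $o_p(1)$. By Lemma 3.2(iv), uniformly in these $x$,

$$nh\operatorname{Var}\{\hat m_1(x)\mid\boldsymbol X,\boldsymbol Z\}=\frac{\sigma^2}{f_X(x)^2}\sum_{k=0}^\infty\langle u_x^\circ,T_M^ku_x^\circ\rangle+o_p(1).$$

The $k$th term lies between $0$ and $\rho^{2k}E\varphi_x^2$. It also equals $\langle\varphi_x,T_M^k\varphi_x\rangle-(E\varphi_x)^2$, and $(E\varphi_x)^2=O(h)$. Lemma 5.1 thus gives $q_k\le\rho^{2k}$ almost everywhere, and the geometric bound allows us to sum its conclusion over $k$. □

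**PROOF OF THEOREM 5.2.** We fix, in this order, a small $\eta$, a large $\Lambda$ and two approximating functions:

- a step function $\tilde G$ on $B$ equal blocks, with values in $[1,(1-\rho^2)^{-1}]$;
- a smooth function $w$ with values in $[0,1]$.

The error $\epsilon=\|\tilde G-G\|_{L^2}+\|w-t_2\|_{L^2}$ can be made arbitrarily small. Constants $C$ do not depend on these choices. We write $\Delta$ for any quantity bounded by

$$C(\Lambda^{-\beta}+\epsilon\Lambda^{1/2})N+o_p(N).$$

Take $M_1=B\lceil\Lambda N/B\rceil$ and $M_2=\lceil M_1^{\beta_1/\beta_2}\rceil$.

*Step 1: a weighted Pinsker filter.* This blockwise device is familiar from univariate regression [Golubev and Nussbaum (1990); see also Efromovich and Pinsker (1996)]. Redefine $\boldsymbol A$ using the sum over blocks of $[m]_{\beta,I}^2$, with no continuity required between blocks. Choose each eigenvector $\boldsymbol e_k$ to be supported in one block, and let $G_k$ be the value of $\tilde G$ there. Let $\lambda$ solve

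$$\sigma^2\sum G_ka_k(\lambda^{-1}-a_k)_+=nL_1.$$

Put $s_k=(1-\lambda a_k)_+$, $\boldsymbol S=\sum s_k\boldsymbol e_k\boldsymbol e_k^T$ and

$$\tilde r_n=\lambda^2L_1+\frac{\sigma^2}{n}\sum G_ks_k^2=\frac{\sigma^2}{n}\sum G_ks_k.$$

By Lemma B.1(ii), if $F$ is continuous with compact support and $\lambda\asymp N^{-\beta}$, then

$$\sum G_kF(\lambda a_k)=\frac{\lambda^{-1/\beta}}{\pi}\int_0^1\tilde Gf_X^{1/(2\beta)}\int_0^\infty F(\omega^\beta)\,d\omega+o_p(N).$$

The equation for $\lambda$ is monotone. Solving it gives $\lambda\asymp N^{-\beta}$ and

$$\tilde r_n=\{c(\beta,L_1)+o_p(1)\}\left(\frac{\sigma^2}{n}\int\tilde Gf_X^{1/(2\beta)}\right)^{2\beta/(2\beta+1)}.$$

The case $B=1$, $\tilde G=1$ gives $r_n$. It therefore suffices to show that $R_n$ is close to $\tilde r_n$.

*Step 2: passage to $\mathcal V_1$.* Only the indices with $s_k>0$ matter, and there are at most $CN$ of them. Let $g_k$ be the blockwise interpolant of $n^{1/2}\boldsymbol e_k$. Let $u_k\in\mathcal V_1$ be its Taylor polynomial of degree $\beta-1$ at the left end of each bin. For $g=\sum b_kg_k$ and $u=\sum b_ku_k$, Taylor's formula gives

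$$\frac1{M_1}\sum_{\text{bins }I}\sup_I|g-u|^2\le CM_1^{-2\beta}\sum a_k^2b_k^2\le C\Lambda^{-2\beta}|\boldsymbol b|^2.\tag{10}$$

Put $\tilde Z_i=\gamma^{-1}(Z_i)$. By Lemma 3.1(i), the same bound holds for the mean square of $g-u$ over the $X_i$ and over the $\tilde Z_i$.

Multiplication by $\tilde G$ preserves $\mathcal V_1$. By (10) and Lemma 3.1(ii), for $j=-1,0,1$,

$$\bigl\|[\langle u_k,\tilde G^ju_l\rangle]_{k,l}-\operatorname{diag}(G_k^j)\bigr\|\le C\Lambda^{-\beta}+o_p(1).\tag{11}$$

In particular, the map $\boldsymbol b\mapsto u$ has bounded norm.

Call a bilinear form on $\mathcal V_1$ *negligible* if its Hilbert–Schmidt norm is at most $\{C\epsilon+o_p(1)\}M_1^{1/2}$. The matrix of its values at $(u_k,u_l)$ has dimension at most $CN$, and so it has trace norm at most $\Delta$.

*Step 3: the upper bound.* Use the estimator $\boldsymbol S\boldsymbol W\boldsymbol Y$. Its averaged squared bias satisfies (4), and its averaged variance is $\sigma^2n^{-1}\sum s_k^2\boldsymbol e_k^T\boldsymbol J^{-1}\boldsymbol P_1\boldsymbol e_k$.

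Define $\mathcal A$ on $\mathcal V_1$ by $\mathcal Au=u-Q_1Tu+Eu$. Its spectrum lies in $[1-\rho^2,1]$. Since $Q_2\le H_2$, Lemma 3.2(iv) and (10) give

$$\boldsymbol e_k^T\boldsymbol J^{-1}\boldsymbol P_1\boldsymbol e_k\le\langle u_k,\mathcal A^{-1}u_k\rangle+C\Lambda^{-\beta}+o_p(1),$$

uniformly in $k$.

In the stationary sampler, $\langle u,Tu'\rangle=E\,u(X^{(0)})u'(X^{(1)})$. The distribution of $(X^{(0)},X^{(1)})$ is the sum of the measure $t_1t_2f_X\,dx$ on the diagonal and an absolutely continuous measure. Since $1-t_1t_2=1/G$, Lemma 5.2 shows that $\mathcal A-\tilde G^{-1}$ is negligible. Both operators have bounded inverses, so $\mathcal A^{-1}-\tilde G$ is negligible too. With (11), this gives

$$R_n\le\tilde r_n+\Delta/n.$$

No restriction on $\beta_2$ or $L_2$ has been used so far.

*Step 4: the lower bound.* We let $m_2$ cancel as much of $m_1$ as possible along the curve. Restrict attention to the indices with $\eta\le\lambda a_k<1$. Let $\boldsymbol\theta\sim N(0,\sigma^2\boldsymbol\Omega)$, where $\boldsymbol\Omega$ is diagonal with entries $(1-\eta)G_ks_k/(1-s_k)$. Note that $\|\boldsymbol\Omega\|\le C/\eta$. Put

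$$\alpha=0,\qquad m_1=n^{-1/2}\sum\theta_kg_k,\qquad m_2=-(wm_1)\circ\gamma^{-1}.$$

Condition $\boldsymbol\theta$ on the $\beta(B-1)$ linear constraints that make $m_1,\dots,m_1^{(\beta-1)}$ continuous. The conditioned prior is centered Gaussian, with smaller covariance.

As in Lemma B.3, $[m_1]_\beta^2$ has mean at most $(1-\eta)L_1$ and variance tending to zero. Also $\|m_1\|_{L^2}\to0$ in probability, by (10), (11) and $\operatorname{tr}\boldsymbol\Omega/n\to0$. By interpolation, all Sobolev norms of $m_1$ of order less than $\beta$ tend to zero in probability. If $\beta_2<\beta$, then $[m_2]_{\beta_2}\to0$. If $\beta_2=\beta$, the chain rule gives

$$[m_2]_\beta\le\max|\gamma'|^{1/2-\beta}[m_1]_\beta+o_p(1).$$

In both cases $(m_1,m_2)\in\mathcal F_1\times\mathcal F_2$ with probability tending to one.

The information matrix for $\boldsymbol\theta$ is $\sigma^{-2}\boldsymbol{\mathcal I}$, where

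$$\mathcal I_{kl}=n^{-1}\sum_i\ell_{g_k}(X_i,\tilde Z_i)\,\ell_{g_l}(X_i,\tilde Z_i),\qquad\ell_g(x,z)=g(x)-w(z)g(z).$$

By (10), replacing each $g_k$ by $u_k$ changes $\boldsymbol{\mathcal I}$ by at most $C\Lambda^{-\beta}$ in operator norm.

On $\mathcal V_1$, the sample form differs from its mean by a form whose expected squared Hilbert–Schmidt norm is $O(M_1^2/n)=o(M_1)$. Indeed, the squares of the functions $\ell_u$, summed over an orthonormal basis of $\mathcal V_1$, are at most $CM_1$.

Let $\tilde f$ be the density of $\gamma^{-1}(Z)$, so that $t_1f_X=t_2\tilde f$. Apart from terms covered by Lemma 5.2(ii), the mean form is

$$\int uu'\{f_X-2wt_2\tilde f+w^2\tilde f\}\,dx=\int uu'\{f_X/G+\tilde f(w-t_2)^2\}\,dx.$$

By Lemma 5.2(i), it differs from $\langle u,\tilde G^{-1}u'\rangle$ by a negligible form. Together with (11), this shows that $\boldsymbol{\mathcal I}-\operatorname{diag}(G_k^{-1})$ has trace norm at most $\Delta$.

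Before conditioning, the posterior covariance of $\boldsymbol\theta$ is $\sigma^2(\boldsymbol\Omega^{-1}+\boldsymbol{\mathcal I})^{-1}$, which has norm at most $C/\eta$. Conditioning subtracts a matrix of rank at most $\beta B$, and so changes the trace by $O(1)$. By the resolvent identity,

$$\begin{aligned}\operatorname{tr}(\boldsymbol\Omega^{-1}+\boldsymbol{\mathcal I})^{-1}&\ge\operatorname{tr}\{\boldsymbol\Omega^{-1}+\operatorname{diag}(G_k^{-1})\}^{-1}-\eta^{-2}\Delta\\&\ge(1-\eta)\sum_{\lambda a_k\ge\eta}G_ks_k-\eta^{-2}\Delta.\end{aligned}$$

At most $C\eta^{1/\beta}N$ indices have $\lambda a_k<\eta$. Lemma B.2 therefore gives

$$R_n\ge(1-\eta)\tilde r_n-(C\eta^{1/\beta}N+\eta^{-2}\Delta)/n.$$

Let $n\to\infty$, then $\epsilon\to0$, then $\Lambda\to\infty$ and finally $\eta\to0$. Together with Steps 1 and 3, this proves the theorem. □

## APPENDIX A

### Proofs of lemmas

**PROOF OF LEMMA 3.1.** For (i), apply the binomial Chernoff bound and a union bound to a grid of mesh about $(\log n)^2/(3n)$.

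For (ii), write $w=b+u+v$, with $b$ constant and with $u\in\mathcal V_1$, $v\in\mathcal V_2$ of mean zero. Then

$$Ew^2\ge b^2+(1-\rho)(Eu^2+Ev^2).$$

Equivalence of norms for polynomials on a bin gives $\sup u^2\le CM_1Eu^2$, and similarly for $v$. Hence $\sup w^2\le C(M_1+M_2)Ew^2$, so the squares of an orthonormal basis of $\mathcal V_1+\mathcal V_2$ sum to at most $C(M_1+M_2)$.

By the matrix Chernoff inequality [Tropp (2012), Theorem 1.1], the sample Gram matrix of this basis differs from the identity by more than $t\in(0,1)$ in norm with probability at most

$$C(M_1+M_2)\exp\{-ct^2n/(M_1+M_2)\}\to0.$$

This proves the claim for second moments. Minimizing over an added constant gives it for variances. □

**PROOF OF LEMMA 3.2.** Let $u\in\mathcal V_1$ and $v\in\mathcal V_2$ have sample variance one. By Lemma 3.1(ii), the sample variance of $u-v$ is at least $2(1-\rho)+o_p(1)$, uniformly in $u$ and $v$. This bounds $\|\boldsymbol P_1\boldsymbol P_2\|$. The formula for $\boldsymbol W\boldsymbol W^T$ follows from (1) and $\boldsymbol P_1(\boldsymbol I-\boldsymbol P_2)\boldsymbol P_1=\boldsymbol J\boldsymbol P_1$. This proves (i).

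By (12) below and Lemma 3.1(i), there are $u_j\in\mathcal V_j$ with $n^{-1}|\boldsymbol m_j-\boldsymbol u_j|^2\le CM_j^{-2\beta_j}$. Since $\boldsymbol W(\alpha\boldsymbol 1+\boldsymbol u_1+\boldsymbol u_2)=\boldsymbol u_1^*$ and $\|\boldsymbol W\|\le C$, part (ii) follows.

For (iii), let $\tilde{\boldsymbol P}_j\ge\boldsymbol P_j$ be the projection onto the uncentered vectors from $\mathcal V_j$. It is block diagonal by bins. Its entries are at most $CM_j/n$ in absolute value, by Lemma 3.1(ii) and the bound on $\sup u^2$ above. Therefore

$$\operatorname{tr}(\boldsymbol J^{-1}-\boldsymbol I)\le C\operatorname{tr}(\tilde{\boldsymbol P}_1\tilde{\boldsymbol P}_2)\le\frac{CM_1M_2}{n^2}\,\#\Bigl\{(i,i'):|X_i-X_{i'}|\le\frac1{M_1},\ |Z_i-Z_{i'}|\le\frac1{M_2}\Bigr\}.$$

The count has expectation at most $n+n^2\kappa(1/M_1,1/M_2)/M_2$, and Markov's inequality applies.

For (iv), the left side is the maximum of

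$$2\operatorname{Cov}(u,u')-\operatorname{Var}(u'+v)$$

over $u'\in\mathcal V_1$ and $v\in\mathcal V_2$, computed with sample moments. The main term on the right is the same maximum with population moments. By Lemma 3.1(ii), polarization and the inequality $(1-\rho^2)\operatorname{Var}u'\le\operatorname{Var}(u'+v)$, the two objectives differ by $o_p(1)\{\operatorname{Var}u+\operatorname{Var}(u'+v)\}$. The maxima therefore differ by $o_p(1)\operatorname{Var}u$. □

**PROOF OF LEMMA 5.1.** Write $R=R(K_{(p)})$. We first treat $T^k$, by an argument like that of Wiener's lemma on atoms. In the stationary sampler,

$$\langle\varphi_x,T^k\varphi_x\rangle=E\,\varphi_x(X^{(0)})\varphi_x(X^{(k)}).$$

The event $X^{(k)}=X^{(0)}$ contributes $\int\varphi_x^2q_kf_X$, which converges to $Rq_k(x)f_X(x)$ in $L^1$. The contribution of its complement has $L^1$ norm at most

$$R\,P(0<|X^{(k)}-X^{(0)}|\le2h)\to0.$$

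It remains to replace $T$ by $T_M$. Let $F_x$ be obtained from $\varphi_x$ by a fixed alternating sequence of the operators $H_1,H_2$, the last one applied being $H_j$. Since $Q_j=Q_jH_j$ and all these operators are contractions, a telescoping sum reduces the problem to

$$\int E\{(I-Q_j)F_x\}^2dx\to0.$$

We have $F_x(y)=\int\varphi_x\,d\nu_y$, where $\nu_y$ is the distribution of the sampler after the corresponding number of draws from $y$. By Assumption 4, each draw preserves absolute continuity. Hence $\nu_y$ is the sum of an absolutely continuous measure and $\sum_lb_l(y)\delta_{g_l(y)}$. Here the $g_l$ are compositions of the maps in Assumption 4 and their inverses, and $\sum b_l\le1$.

For any finite positive measure $\nu$,

$$\int\Bigl(\int\varphi_x\,d\nu\Bigr)^2dx\le R\,(\nu\otimes\nu)\{|u-u'|\le2h\}.$$

By dominated convergence, the absolutely continuous part is negligible as $h\to0$. The atoms with $l>l_0$ contribute at most $R\,E(\sum_{l>l_0}b_l)^2$, which is small for large $l_0$.

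It thus suffices to approximate one term $b(y)\varphi_x\{g(y)\}$, with $g$ Lipschitz, by an element of $\mathcal V_j$. Use the step function $\bar b(y)\varphi_x\{g(\bar y)\}$, where $\bar y$ is the left end of the bin containing $y$ and $\bar b$ is the bin average of $b$. Then $E(b-\bar b)^2\to0$, and

$$\int[\varphi_x\{g(y)\}-\varphi_x\{g(\bar y)\}]^2dx=O\{(M_jh)^{-2}\}\to0$$

uniformly in $y$. □

**PROOF OF LEMMA 5.2.** Choose an orthonormal basis of $\mathcal V_1$ whose elements are supported on single bins $I_k$ and are bounded by $CM_1^{1/2}$. The squared norm in (i) is at most

$$C\sum_k\Bigl(M_1\int_{I_k}|d|\Bigr)^2\le CM_1\int d^2.$$

In (ii) it is at most $CM_1^2\sum_{k,l}|\nu|(I_k\times I_l)^2$. Split $|\nu|$ into a part with bounded density and a part of mass at most $t$. The first part contributes $O(1)$. The second gives mass at most $C/M_1$ to each cell, and so contributes at most $CtM_1$. Since $t>0$ is arbitrary, (ii) follows. □

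## APPENDIX B

### Results from univariate minimax theory

We use two standard facts about Sobolev spaces. First, for $\beta>1/2$ and each interval $I$, there is a polynomial $u$ of degree less than $\beta$ with

$$\sup_I|m-u|^2\le C|I|^{2\beta-1}[m]_{\beta,I}^2.\tag{12}$$

This follows from polynomial approximation [Dupont and Scott (1980)], the Sobolev embedding and scaling. Note also that $\sum_I[m]_{\beta,I}^2\le[m]_\beta^2$ for disjoint intervals. Second, for an integer $r\ge\beta$,

$$[m]_\beta\le C\|m\|_{L^2}^{1-\beta/r}\bigl(\|m\|_{L^2}+\|m^{(r)}\|_{L^2}\bigr)^{\beta/r}.\tag{13}$$

The next three lemmas are versions of known results, adapted to the conditional risk. Assumption 1 is in force, and $\beta=\beta_1$.

**LEMMA B.1.** (i) *For the matrix $\boldsymbol A$ of Section 4, with probability tending to one,*

$$ct^{1/\beta}\le\#\{k:a_k\le t\}\le Ct^{1/\beta}\qquad\text{for }C\le t\le N^\beta\log n.$$

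(ii) *Let $\beta$ be an integer, let Assumption 2 hold, and let $\boldsymbol A$ be formed from the observations in one of $B$ equal blocks $I$. For fixed $t>0$,*

$$\#\{k:a_k\le tN^\beta\}=\{1+o_p(1)\}\frac{Nt^{1/\beta}}{\pi}\int_If_X^{1/(2\beta)}.$$

**PROOF.** On the span of $M$ smooth bumps with disjoint supports of length $1/M$, inequality (13) and Lemma 3.1(i) give $\boldsymbol v^T\boldsymbol A\boldsymbol v\le CM^{2\beta}|\boldsymbol v|^2$. If $\boldsymbol v$ is orthogonal to the piecewise polynomials of degree less than $\beta$ on $M$ bins, then (12) gives $|\boldsymbol v|^2\le CM^{-2\beta}\boldsymbol v^T\boldsymbol A\boldsymbol v$. The min–max principle proves (i).

The count in (ii) is the largest dimension of a space of functions on $I$ on which

$$[m]_{\beta,I}^2\le t^2N^{2\beta}n^{-1}\sum_{X_i\in I}m(X_i)^2.$$

Consider also the population version of this inequality, with $\int_Im^2f_X$ in place of the sample moment. By (12), a function satisfying either version is within relative error $O(\Lambda^{-\beta})$ of a piecewise polynomial on bins of length about $1/(\Lambda N)$, in both norms. By Lemma 3.1(ii), its two norms then agree up to a factor $1+O(\Lambda^{-\beta})+o_p(1)$, where $\Lambda$ is arbitrary.

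The count therefore lies between the population counts at $t(1\pm\eta)$, for any $\eta>0$, with probability tending to one. Weyl's law states that the number of eigenvalues at most $s^2$ of $[m]_{\beta,I}^2$ relative to $\int_Im^2f_X$ is asymptotic to $\pi^{-1}s^{1/\beta}\int_If_X^{1/(2\beta)}$ [see Birman and Solomjak (1980)]. This proves (ii). □

**LEMMA B.2.** *Fix a sequence of designs. Suppose that $(m_1,m_2)$ has a Gaussian prior under which $P(m_1\in\mathcal F_1,\ m_2\in\mathcal F_2)\to1$. Suppose that the posterior covariance of $\boldsymbol m_1$ is $\sigma^2\boldsymbol\Sigma$, with $\|\boldsymbol\Sigma\|=O(1)$ and $\operatorname{tr}\boldsymbol\Sigma\to\infty$. Then*

$$R_n\ge\{1-o(1)\}\sigma^2\operatorname{tr}\boldsymbol\Sigma/n.$$

*The same bound holds for $R_n^0$ if $m_2=0$ under the prior.*

**PROOF.** Centering $\boldsymbol m_1$ changes the trace by at most $\|\boldsymbol\Sigma\|$. By the inequality of Anderson (1955), the posterior probability of a ball of given radius is largest when the ball is centered at the posterior mean. Chebyshev's inequality then shows that, for fixed $t>0$ and uniformly over estimators,

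$$P\{|\hat{\boldsymbol m}_1-\boldsymbol m_1^*|^2\le(1-t)\sigma^2\operatorname{tr}\boldsymbol\Sigma\}=O(\|\boldsymbol\Sigma\|/\operatorname{tr}\boldsymbol\Sigma)\to0.$$

The maximal risk is at least the expected loss on the event that the parameters lie in their classes. It is therefore at least $\{1-t-o(1)\}\sigma^2\operatorname{tr}\boldsymbol\Sigma/n$. □

**LEMMA B.3.** *In the notation of Section 4, with probability tending to one, $\lambda\asymp N^{-\beta}$, $r_n\asymp N/n$ and $\operatorname{rank}\boldsymbol S_0\le CN$. The interpolant of a $N(0,\sigma^2\boldsymbol\Omega)$ vector lies in $\mathcal F_1$ with probability tending to one, and $R_n^0/r_n\to1$ in probability.*

**PROOF.** By Lemma B.1(i), $\sum a_k(t-a_k)_+\asymp t^{2+1/\beta}$ for large $t\le N^\beta\log n$. This gives the three orders of magnitude.

The squared seminorm of the interpolant is a weighted sum of independent $\chi_1^2$ variables, with weights $(1-\eta)\sigma^2a_ks_k/(n\lambda)$. The weights sum to $(1-\eta)L_1$, and each is at most $\sigma^2/(n\lambda^2)=O(1/N)$. Chebyshev's inequality proves the second claim.

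When $m_2=0$, the estimator $\boldsymbol S_0\boldsymbol Y^*$ has risk at most $r_n$. Under the prior, the posterior covariance has norm at most $\sigma^2$ and trace at least $(1-\eta)\sigma^2\sum_{a_k>0}s_k$. Apply Lemma B.2 and let $\eta\to0$. □
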